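# Removal of random-valued impulse noise by reduction to inpainting, with the optimal error exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the removal of random-valued impulse noise, where the damaged pixels are unknown, with inpainting, where they are known. In both problems, pixels are damaged independently at random. Suppose that some inpainting method has mean squared error at most $\Delta$ when each pixel is missing with probability $p'$. For every $0<p<p'<1$, we construct from it an $\ell_0$-type estimator that removes uniform impulse noise of density $p$ with mean squared error $O(\Delta^{\gamma}\log^{3/2}(1/\Delta))$ as $\Delta\to0$, where

$$\gamma=\min\Big\{\frac13,\ \frac{p'-p}{2-p-p'}\Big\}.$$

The image only needs to have bounded range, the inpainting method is arbitrary, and the constant does not depend on the number of pixels. We prove that $\gamma$ is optimal in the worst case over image distributions. The upper bound implies that the two problems have the same critical density for every image model. It extends, with an additional term, to mixed Gaussian-impulse noise. The estimator searches over all masks, and we show that exponentially many calls are unavoidable if the inpainting method is used as a black box.

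## 1 Introduction

Impulse noise replaces each pixel of an image, with probability $p$, by an unrelated value. In the salt-and-pepper model this value is an endpoint of the dynamic range. Unless the image itself is saturated, the damaged pixels can be read off from the data, and restoration becomes inpainting. In the random-valued model the new value is uniform over the range, so the damaged pixels have to be inferred together with the image. This second problem is generally regarded as much harder, especially for $p>1/2$. We ask how much accuracy is lost, in the worst case, because the positions are unknown.

We first recall earlier work.

In [3], Filipović and Jukić combined an $\ell_1$ penalty on the coefficients of a patch in a learned dictionary with an $\ell_0$ constraint on the impulses. Their model selects a set of pixels to trust and inpaints the patch from that set. They studied convergence of mixed soft-hard thresholding to a local minimum and reported experiments up to $p=0.6$. That paper is our starting point. In [16], detection and inpainting were alternated with total variation as the regularizer, and another $\ell_0$ model was proposed in [17]. Methods based on similar patches [2] and on neural networks [10] are also available. These works do not bound the restoration error in terms of what is achievable with a known mask.

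Recovery guarantees are known for particular signal models. In [14], known and unknown corruption supports were compared for sparse signals under coherence conditions. In [8, 11, 12], a constant fraction of corruptions was corrected by convex programming, for sparse vectors or low-rank matrices, under randomness or incoherence assumptions. These algorithms are efficient, but the assumptions are not available for a general learned dictionary or network.

The closest general results come from coding theory. In [13], Rudra and Uurtamo showed that any code over a sufficiently large alphabet corrects random-valued errors almost up to its minimum distance. A minimum distance assumption means exact recovery from *every* erasure pattern of a given size. In [6], Hązła, Samorodnitsky and Sberlo deduced correction of random errors from correction of *random* erasures, for binary *linear* codes. See [9, 18] for recent developments. For nonlinear binary codes, Hązła [5] obtained list decoding results. Image models are nonlinear, have no minimum distance, and are inpainted only approximately, so these theorems do not cover them.

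In this paper, we turn an arbitrary inpainting method into a method for impulse noise. We assume only that it is accurate on average, on the image at hand, when given a random set of undamaged pixels. Its output may be arbitrary as soon as one input pixel is wrong. The results are as follows.

- Theorem 1 bounds the fraction of wrongly restored pixels by the fraction of wrongly inpainted pixels, up to a logarithmic factor and explicit terms that depend on the noise.
- Theorem 2 gives the mean squared error bound stated in the abstract, also for mixed noise. Corollary 1 deduces equality of the critical densities.
- Theorem 3 shows that, for every $p<p'$, there are image distributions on which no estimator has a better exponent.

In terms of the peak signal-to-noise ratio (PSNR), an inpainting PSNR of $P$ at density $p'$ therefore guarantees $(\gamma-o(1))P$ under pure impulse noise of density $p$, as $P\to\infty$. The factor $\gamma$ is the best possible. These results concern statistical limits, and are not a guarantee for the local iteration in [3].

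Fitting on subsets and counting the consistent observations goes back to RANSAC [4]. Running a black-box learner on many subsets of corrupted data appears in [7]. The new step here is the weighted count of masks in Lemmas 1 and 2. Its treatment of discarded clean pixels was suggested by the encoding argument in [1].

### 1.1 Notation and organization of the paper

Images are written in bold, and pixels are indexed by $[m]=\{1,\dots,m\}$. For $A\subseteq[m]$, $A^c$ is the complement and $\mathbf x_A$ is the restriction of $\mathbf x$ to $A$. Symmetric difference is written $\triangle$. A *random set of density* $t$ contains each pixel independently with probability $t$. Logarithms are natural, and all maps are assumed measurable.

We fix $0<p<p'<1$ and put

$$\alpha=1-p,\qquad \beta=1-p',\qquad g=\alpha-\beta,\qquad t=\frac\beta\alpha,\qquad \rho=\frac g\beta=\frac{1-t}{t}.$$

With $r=\min\{1,\rho\}$, the exponent in the abstract is $\gamma=r/(2+r)$.

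Section 2 contains the estimator and the upper bounds. Section 3 contains the examples that prove optimality, and Section 4 concludes.

## 2 Main

The estimator is built from a given inpainting method, a detector derived from it, and a minimization over masks.

### 2.1 Noise model and inpainting

Pixel values lie in a separable metric space $(\mathcal V,d)$, which covers gray levels, colors and finite alphabets. Fix an image $\mathbf x\in\mathcal V^m$. The set $B$ of clean pixels is a random set of density $\alpha$. We observe

$$u_i=\begin{cases}x_i,& i\in B,\\ v_i,& i\notin B.\end{cases}$$

The impulse values $v_1,\dots,v_m$ are independent of each other and of $B$. Their laws may depend on $i$ and on $\mathbf x$.

Fix a tolerance $\delta\ge0$, and let $q\in(0,1]$ satisfy

$$\mathbb P\big(d(v_i,z)\le\delta\big)\le q\qquad\text{for all } i\in[m],\ z\in\mathcal V. \tag{1}$$

Impulses that fall close to the true value are counted separately:

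$$R=\{i\notin B: d(v_i,x_i)\le2\delta\},\qquad \nu=\frac1m\mathbb E|R|.$$

For uniform impulses on $[0,1]$ and $0<\delta\le1/2$, we can take $q=2\delta$, and $\nu\le4\delta$.

An *inpainting method* is any map $\mathcal I$ that takes a set $A\subseteq[m]$ and values on $A$, and returns an element of $\mathcal V^m$. Randomized methods are covered by conditioning on their random seed. Its error on $\mathbf x$ is

$$\varepsilon=\frac1m\,\mathbb E\,\big|\{i: d(\mathcal I(S,\mathbf x_S)_i,\,x_i)>\delta\}\big|, \tag{2}$$

where $S$ is a random set of density $\beta$.

### 2.2 Impulse detection

For $A\subseteq[m]$, let $\mathbf z(A)=\mathcal I(A,\mathbf u_A)$ be the image obtained by trusting the pixels in $A$. Define

$$\mathcal D(A)=\{i: d(z_i(A),u_i)\le\delta\},\qquad \mathcal W(A)=\{i: d(z_i(A),x_i)>\delta\}.$$

Thus $\mathcal D(A)$ is the set of pixels declared clean by thresholding the residual, and it can be computed from the data. The set $\mathcal W(A)$ consists of the wrongly restored pixels.

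A clean pixel belongs to $\mathcal D(A)$ exactly when it does not belong to $\mathcal W(A)$. An impulse in $\mathcal D(A)\setminus\mathcal W(A)$ belongs to $R$ by the triangle inequality. Hence

$$B\,\triangle\,\mathcal D(A)\subseteq\mathcal W(A)\cup R. \tag{3}$$

### 2.3 Image restoration algorithm

Let $T$ be a random set of density $t$, independent of everything else. We write $\mathbb E_T$ for the average over $T$ alone. Choose

$$\lambda\ge\max\Big\{1,\ \log\frac1{pq}\Big\}, \tag{4}$$

and let $\hat A$ minimize

$$J(A)=|A^c|+\lambda\,\mathbb E_T\big|A\,\triangle\,\mathcal D(A\cap T)\big| \tag{5}$$

over all $A\subseteq[m]$, with ties broken by a fixed rule. The restored image is $\hat{\mathbf x}=\mathbf z(\hat A\cap T)$, for a fresh draw of $T$.

The first term in (5) is the $\ell_0$ count of declared impulses. The second requires the mask to reproduce itself: inpainting from a random part of $A$, followed by detection, should return $A$. Rejecting a pixel that fits is penalized, as well as accepting one that does not. The proof uses both penalties.

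### 2.4 Error of the algorithm

The analysis has three steps. We first attach a weight to every input that $\mathcal I$ could receive, and show that the total weight has small expectation. Next we show that a mask with a small objective value and many wrong pixels would carry a large weight. Finally, we compare $\hat A$ with the true mask $B$.

Put

$$K=\log\frac4g>1,\qquad a=(pq)^\rho e^{2K/t},\qquad \varphi=pa=q^\rho\Big(\frac{16p}{g^2}\Big)^{\alpha/\beta}. \tag{6}$$

Let $A_1,A_2\subseteq[m]$ be disjoint. Apply $\mathcal I$ to the set $A_1\cup A_2$, with the values $x_i$ on $A_1$ and $v_i$ on $A_2$. Call the result $\mathbf z$, and let $W=\{i:d(z_i,x_i)>\delta\}$. These objects do not depend on $B$ or $T$.

Define the weights

$$\omega_i=\mathbf 1[i\in B\cap T]\quad(i\in A_1),\qquad \omega_i=a\,\mathbf 1[i\notin B]\quad(i\in A_2),$$

and, for $i\notin A_1\cup A_2$,

$$\omega_i=\begin{cases}
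e^{-\lambda}, & i\notin W,\ i\in B\cap T,\\
1, & i\notin W,\ i\notin B\cap T,\\
g/2, & i\in W,\ i\in B,\\
1+\dfrac g2+\dfrac{g}{2pq}\,\mathbf 1[d(v_i,z_i)\le\delta], & i\in W,\ i\notin B.
\end{cases} \tag{7}$$

The total weight is

$$M=\mathbb E_T\sum_{A_1\cap A_2=\emptyset}\ \prod_{i=1}^m\omega_i .$$

It is a function of $B$ and the impulse values.

**Lemma 1** *We have $\mathbb E M\le\exp\big(m(\varphi+e^{-\lambda})\big)$.*

**Proof.** Fix $A_1,A_2$ and condition on $\mathbf v_{A_2}$. Then $\mathbf z$ and $W$ are fixed, and the weights $\omega_i$ are independent. Their means are $\alpha t=\beta$ on $A_1$ and $pa=\varphi$ on $A_2$.

Consider $i\notin A_1\cup A_2$. If $i\notin W$, the mean is $1-\beta+\beta e^{-\lambda}$. If $i\in W$, then by (1) the mean is at most

$$\frac{\alpha g}2+p\Big(1+\frac g2\Big)+\frac g2=p+g=1-\beta .$$

In both cases it is at most $1-\beta+e^{-\lambda}$, whatever $\mathcal I$ has returned. Therefore

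$$\mathbb EM\le\sum_{A_1\cap A_2=\emptyset}\beta^{|A_1|}\varphi^{|A_2|}(1-\beta+e^{-\lambda})^{m-|A_1|-|A_2|}=(1+\varphi+e^{-\lambda})^m .$$

The claim follows from $1+y\le e^y$. □

The factors $\beta$ and $1-\beta$ add up to one, so the choice of the clean input pixels costs nothing. This replaces the factor $2^m$ of a plain union bound.

**Lemma 2** *For every realization of the noise and every $A\subseteq[m]$,*

$$\frac g3\,\mathbb E_T|\mathcal W(A\cap T)|\le K\big(J(A)-|B^c|\big)+\lambda|R|+\log M. \tag{8}$$

**Proof.** Let $F=A\setminus B$ be the accepted impulses and $G=B\setminus A$ the rejected clean pixels. Fix $T$ and take

$$A_1=A\cap B\cap T,\qquad A_2=F\cap T.$$

For this pair, $\mathbf z=\mathbf z(A\cap T)$ and $W=\mathcal W(A\cap T)$. Write $D=\mathcal D(A\cap T)$ and

$$k_1=|G\cap D|,\qquad k_2=|F\setminus D|,\qquad k_3=|(A\cap B)\setminus D|.$$

These numbers count disjoint parts of $A\triangle D$. Also write $\ell=\log(1/(pq))$ and $c=\log(1+g/2)$. Then $0\le\ell\le\lambda$ and $g/3\le c\le\log2$.

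We go through the factors of $\prod_i\omega_i$ that can differ from one.

- The factor $a$ occurs $|F\cap T|$ times.
- The factor $e^{-\lambda}$ occurs only at clean pixels outside $A\cup W$. These lie in $G\cap D$, so there are at most $k_1$ of them.
- The factor $g/2$ occurs at most $|W\cap B|$ times.
- Every pixel of $W\setminus(B\cup A_2)$ has weight at least $e^c$. There are at least $|W|-|W\cap B|-|F\cap T|$ such pixels.

Some pixels in the last group admit a second bound. Let $H=(F\cap D)\setminus(T\cup R)$. For $i\in H$ we have $d(v_i,z_i)\le\delta$ and $d(v_i,x_i)>2\delta$. Thus $i\in W\setminus(B\cup A_2)$, and

$$\omega_i\ge\frac g{2pq}\ge e^{c}\,e^{\ell-K}.$$

Since $c+\log(2/g)\le K$ and $c\le K$, we obtain

$$\sum_i\log\omega_i\ge c|W|-K|W\cap B|+(\log a-K)|F\cap T|-\lambda k_1+(\ell-K)|H|.$$

We also have

$$|W\cap B|\le|G|+k_3,\qquad |F\setminus T|-k_2-|R|\le|H|\le|F\setminus T|.$$

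Use the lower bound on $|H|$ in the term $\ell|H|$, and the upper bound in the term $-K|H|$. As $K\ge1$ and $\lambda\ge1$, this gives

$$\sum_i\log\omega_i\ge c|W|-K|G|+(\log a-K)|F\cap T|+(\ell-K)|F\setminus T|-K\lambda|A\triangle D|-\lambda|R|. \tag{9}$$

Now average over $T$. The set $F$ does not depend on $T$, and by (6) the resulting coefficient of $|F|$ is

$$t\log a+(1-t)\ell-K=K.$$

Moreover, $|G|-|F|=|A^c|-|B^c|$. The right-hand side of (9) therefore averages to

$$c\,\mathbb E_T|W|-K\big(J(A)-|B^c|\big)-\lambda|R|.$$

For each $T$, the product $\prod_i\omega_i$ is one of the nonnegative terms in the sum that defines $M$. By Jensen's inequality, the left-hand side of (9) averages to at most $\log M$. □

Lemma 2 holds for all masks at once, so it applies to masks chosen from the data.

**Theorem 1** *Assume the noise model of Section 2.1 and condition (4). For every image $\mathbf x$, every inpainting method $\mathcal I$, and every mask $\tilde A$ computed from $\mathbf u$,*

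$$\frac1m\mathbb E|\mathcal W(\tilde A\cap T)|\le\frac3g\Big[K\Big(\frac{\mathbb EJ(\tilde A)}m-p\Big)+\lambda\nu+\varphi+e^{-\lambda}\Big]. \tag{10}$$

*In particular, the estimator of Section 2.3 satisfies*

$$\frac1m\mathbb E\big|\{i:d(\hat x_i,x_i)>\delta\}\big|\le\frac3g\Big[2K\lambda(\varepsilon+\nu)+\varphi+e^{-\lambda}\Big]. \tag{11}$$

**Proof.** Take $A=\tilde A$ in (8) and take expectations. We have $\mathbb E|B^c|=pm$, and $\mathbb E\log M\le m(\varphi+e^{-\lambda})$ by Jensen's inequality and Lemma 1. This proves (10).

The set $B\cap T$ is a random set of density $\beta$, and $\mathbf u$ agrees with $\mathbf x$ on it. By (2) and (3),

$$\mathbb EJ(\hat A)\le\mathbb EJ(B)\le m\big(p+\lambda(\varepsilon+\nu)\big).$$

Substituting this in (10) gives (11). □

By (3), the expected fraction of pixels misclassified by the detector $\mathcal D(\hat A\cap T)$ exceeds the bound (11) by at most $\nu$.

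We now turn to mixed noise and squared error. Let $\mathbf x\in[0,1]^m$. Clean pixels are observed as $x_i+\sigma\zeta_i$, where $\sigma\ge0$ and the $\zeta_i$ are independent standard Gaussians. Impulses are uniform on $[0,1]$. The image may be fixed or random. The image, the mask, the Gaussian noise and the impulse values are mutually independent.

**Theorem 2** *Let $\Delta>0$. Suppose that, for a random set $S$ of density $1-p'$,*

$$\frac1m\mathbb E\big\|\mathcal I\big(S,(\mathbf x+\sigma\boldsymbol\zeta)_S\big)-\mathbf x\big\|_2^2\le\Delta,$$

*and that $\eta=\max\{\Delta^\gamma,\sigma^r\}\le1/2$. Clip the output of $\mathcal I$ to $[0,1]$. Then there are $\delta$ and $\lambda$, depending only on $\Delta,\sigma,p,p'$, for which the estimator of Section 2.3 satisfies*

$$\frac1m\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\le C\,\eta\log^{3/2}\frac1\eta \tag{12}$$

*under impulse noise of density $p$. The constant $C$ depends only on $p$ and $p'$.*

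**Proof.** Clipping does not increase the inpainting error. Put $s=\max\{\Delta^{1/(2+r)},\sigma\}$, so that $\eta=s^r$. The left-hand side of (12) is at most one, so we may assume that $s$ is below a small constant. Choose

$$\delta=4s\sqrt{\log(1/s)},\qquad q=2\delta,\qquad\lambda=\log\frac1{pq}.$$

Apply Theorem 1 with $\mathcal V=\mathbb R$ to the image $\mathbf x+\sigma\boldsymbol\zeta$, conditionally on $\mathbf x$ and $\boldsymbol\zeta$. Markov's inequality and the Gaussian tail bound give

$$\mathbb E\varepsilon\le\frac{4\Delta}{\delta^2}+\mathbb P\big(\sigma|\zeta_1|>\delta/2\big)\le s^r+2s^2 .$$

Furthermore, $\nu\le4\delta$, $e^{-\lambda}\le2\delta$ and $\varphi=O(\delta^r)$. The average of the right-hand side of (11) is therefore $O(s^r\log^{3/2}(1/s))$. Finally,

$$(\hat x_i-x_i)^2\le\mathbf 1\big[|\hat x_i-x_i-\sigma\zeta_i|>\delta\big]+2\delta^2+2\sigma^2\zeta_i^2 .$$

Averaging over $i$ and taking expectations proves (12). □

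By an *image model* we mean a sequence of subsets of $[0,1]^{m_j}$, with worst-case mean squared error, or a sequence of distributions on $[0,1]^{m_j}$, with average mean squared error. The *critical density* of a restoration problem is the supremum of the densities of damaged pixels at which some sequence of estimators has error tending to zero. It is zero if there is no such density.

**Corollary 1** *For every image model, and Gaussian noise levels $\sigma_j\to0$ (possibly zero), removal of uniform impulse noise and inpainting have the same critical density.*

**Proof.** If inpainting succeeds at density $p'$, then by Theorem 2 impulse noise can be removed at every density $p<p'$. Conversely, filling the missing pixels with independent uniform values turns an inpainting problem into an impulse noise problem of the same density. □

Theorem 1 also applies to codes, without assuming linearity or a minimum distance.

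**Corollary 2** *Suppose that a sequence of codes over a fixed finite alphabet $\mathcal V$, $|\mathcal V|\ge2$, has vanishing symbol error rate on the erasure channel with erasure probability $p'$. Then, on the symmetric channel with error probability $p<p'$, it can be decoded with symbol error rate at most*

$$\frac3g\Big(\frac{16p}{g^2}\Big)^{\alpha/\beta}(|\mathcal V|-1)^{-\rho}+o(1).$$

**Proof.** Use the discrete metric and $\delta=0$, so that $q=1/(|\mathcal V|-1)$ and $\nu=0$. In (11), let $\lambda\to\infty$ slowly enough that $\lambda\varepsilon\to0$. □

### 2.5 Implementation details

Minimizing (5) exactly takes $2^m$ calls to $\mathcal I$. Our bounds do not depend on $m$, so a patch inpainting method, such as the dictionary fit in [3], can be treated one patch at a time. Theorem 2 then applies to a uniformly chosen patch. If every pixel lies in the same number of patches, averaging the overlapping estimates preserves (12) by convexity. The cost is linear in the image size and exponential in the patch size.

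For a single mask, $J$ can be estimated by sampling $T$. Inequality (10) can therefore be used to assess a heuristic search for the mask without access to the clean image.

For a general black box, exponential cost cannot be avoided.

**Proposition 1** *Let $\mathbf x$ be uniform on $[0,1]^m$, let the impulses be uniform, and let $\sigma=0$. There are inpainting methods $\mathcal I_{\mathbf x}$, with mean squared error at most $e^{-\beta m/8}$ on $\mathbf x$, such that every algorithm that sees $\mathbf u$ and makes at most $N$ calls to $\mathcal I_{\mathbf x}$ has mean squared error at least $p/12-N\alpha^{\beta m/2}$.*

**Proof.** Let $\mathcal I_{\mathbf x}(A,\mathbf w)$ return $\mathbf x$ if $|A|\ge\beta m/2$ and $\mathbf w=\mathbf x_A$, and the constant image $1/2$ otherwise. The inpainting bound is Chernoff's inequality.

We may assume that the output of the algorithm lies in $[0,1]^m$. Given $\mathbf u$, the $x_i$ are independent. Each equals $u_i$ with probability $\alpha$ and is uniform otherwise.

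Consider the run in which every call receives the constant answer. Its queries and output depend only on $\mathbf u$ and internal randomness. Its error is thus at least $p/12$, and each of its queries meets the condition for returning $\mathbf x$ with probability at most $\alpha^{\beta m/2}$. The actual run differs from this one with probability at most $N\alpha^{\beta m/2}$. □

## 3 Examples

We now show that $\gamma$ cannot be increased. In this section $\sigma=0$, impulses are uniform on $[0,1]$, and $\Delta$ is sufficiently small. Constants depend only on $p$ and $p'$. All images have values in $(0,1)$, so inpainting them is the same problem as removing salt-and-pepper noise.

Let $\mathbf x^0$ be the constant image $1/2$. In both examples, $\mathbf x$ equals $\mathbf x^0$ with probability $1/2$, and equals a random image $\mathbf x^1$ otherwise. Let $P_0$ and $P_1$ be the corresponding laws of $\mathbf u$. Under $P_0$ the pixels are independent, with a common law $\mu$ that has an atom of mass $\alpha$ at $1/2$ and density $p$ on the rest of $[0,1]$.

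We use the standard bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ on the total variation distance, and the following form of Le Cam's testing argument.

**Lemma 3** *Suppose that $\|\mathbf x^1-\mathbf x^0\|_2^2\ge b$ except with probability $\tau$. Then every estimator satisfies*

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge\frac b8\big(1-\mathrm{TV}(P_0,P_1)-\tau\big).$$

**Proof.** Let $\mathcal E$ be the event $\|\hat{\mathbf x}-\mathbf x^0\|_2\ge\sqrt b/2$. If $\mathbf x=\mathbf x^0$, the squared error is at least $b/4$ on $\mathcal E$. If $\mathbf x=\mathbf x^1$, it is at least $b/4$ on $\mathcal E^c$, outside the exceptional event. Now use $P_0(\mathcal E)+P_1(\mathcal E^c)\ge1-\mathrm{TV}(P_0,P_1)$. □

In the first example, a few faint details determine one strong feature. The details are visible when the mask is known, but impulses of similar value conceal them.

**Lemma 4** *There is a random image with inpainting mean squared error at most $\Delta$ at density $p'$, for which every estimator based on $\mathbf u$ has mean squared error at least $c\,\Delta^{1/3}/\log^2(1/\Delta)$.*

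**Proof.** Put

$$Q=\lceil\Delta^{-1/3}\rceil,\qquad k=\Big\lceil\frac{2\log Q}\beta\Big\rceil,\qquad n=\Big\lceil\frac{2kQ}p\Big\rceil .$$

The image consists of $k$ groups of $n$ pixels and one extra pixel. To form $\mathbf x^1$, choose independently in each group a uniformly random *active* pixel, and give it a uniform value in $(1/2,\,1/2+1/Q)$. Set the extra pixel to $3/4$ and all remaining pixels to $1/2$.

The inpainting method returns $1/2$ in all groups. At the extra pixel, it returns $3/4$ if some observed value differs from $1/2$, and $1/2$ otherwise. Its expected total squared error is at most $kQ^{-2}+(1-\beta)^k\le2kQ^{-2}$. Its mean squared error is thus at most $2/(nQ^2)\le\Delta$.

Under impulse noise, the observation at an active pixel has Lebesgue density at most $Q$. Its density $h$ with respect to $\mu$ is therefore at most $Q/p$, which gives $\int h^2d\mu\le Q/p$. The likelihood ratio of one group is $n^{-1}\sum_ih(u_i)$. Under $P_0$ its second moment is at most $1+Q/(pn)\le1+1/(2k)$.

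For all groups together, $\chi^2\le e^{1/2}-1<1$, so their total variation distance is at most $1/2$. The extra pixel is an impulse with probability $p$, and hence $\mathrm{TV}(P_0,P_1)\le1-p/2$. Lemma 3 with $b=1/16$ and $\tau=0$ gives total squared error at least $p/256$. It remains to divide by $m=nk+1=O(Q\log^2Q)$. □

The second example is a sparse random code that can be decoded with the mask and is undetectable without it. Concealing a codeword by using a sufficiently large random code is an idea from wiretap coding [15].

**Lemma 5** *There is a random image with inpainting mean squared error at most $\Delta$ at density $p'$, for which every estimator based on $\mathbf u$ has mean squared error at least $c\,\Delta^{\rho/(2+\rho)}$.*

**Proof.** Fix $C_0\ge20$ such that $C_0^{\beta/2}e^{-\alpha/\beta}\ge4e/p$. Put

$$Q=\lceil\Delta^{-1/(2+\rho)}\rceil,\qquad \xi=\frac1{\log Q},\qquad k=\lceil\log^3Q\rceil,$$

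$$n=\lceil C_0Q^\rho\rceil,\qquad L=\big\lceil(2e/p)^kQ^{\alpha k}\big\rceil .$$

The image consists of $k$ groups of $n$ pixels. Divide $(0,1)$ into $Q$ equal cells. A *word* specifies one active pixel and one cell in each group. Its image has independent uniform values in the specified cells at the active pixels, and equals $1/2$ elsewhere.

Draw a code of $L$ independent uniform words, and let $\mathbf x^1$ be the image of a uniformly chosen word of the code. We first average over the code, and fix it at the end.

*Inpainting.* Every observed value different from $1/2$ reveals the pixel and the cell of its group. If nothing is revealed, or if no word fits, return $\mathbf x^0$. Otherwise take the first word of the code that fits, and return its image with the cell midpoints as active values. This is exact when $\mathbf x=\mathbf x^0$.

Suppose that $\mathbf x=\mathbf x^1$. By Hoeffding's inequality, fewer than $(\beta-\xi)k$ groups are revealed with probability at most $e^{-2\xi^2k}\le Q^{-2}$. Otherwise, another word fits with probability at most $L(nQ)^{-(\beta-\xi)k}$. Since $1+\rho=\alpha/\beta$, and $\xi\le\beta/2$ for large $Q$,

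$$(nQ)^{\beta-\xi}\ge C_0^{\beta/2}e^{-\alpha/\beta}Q^\alpha\ge\frac{4e}p\,Q^\alpha .$$

The latter probability is therefore at most $2^{1-k}\le Q^{-2}$.

The total squared error is at most $kQ^{-2}$ when the word is identified, and at most $2k$ in any case. The mean squared error, averaged over the code, is thus at most $5/(nQ^2)$. By Markov's inequality, with probability at least $3/4$ the code has inpainting error at most $20/(nQ^2)\le\Delta$.

*Impulse noise.* Let $\Gamma\subseteq[k]$ be the set of groups whose active pixel is clean. It is a random set of density $\alpha$, independent of the code and the word. Given $\Gamma$ and a word $w$ with pixels $i_j$ and cells $I_j$, the density of $\mathbf u$ with respect to $P_0$ is

$$h_w=\prod_{j=1}^k\frac{\mathbf 1[u_{i_j}\ne1/2]}p\ \prod_{j\in\Gamma}Q\,\mathbf 1[u_{i_j}\in I_j].$$

Its second moment under $P_0$ is $Q^{|\Gamma|}p^{-k}$. Its average over a uniform word is

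$$\bar h=\prod_{j=1}^k\frac{|\{i\text{ in group }j: u_i\ne1/2\}|}{pn},$$

whose second moment is $(1+\alpha/(pn))^k$.

Let $P_{1,\Gamma}$ be the law $P_1$ conditioned on $\Gamma$. Its density is the average of $h_w$ over the $L$ words of the code. These words are independent, so

$$\mathbb E_{\rm code}\,\chi^2(P_{1,\Gamma}\,\|\,P_0)\le\frac{Q^{|\Gamma|}p^{-k}}L+\Big(1+\frac\alpha{pn}\Big)^k-1. \tag{13}$$

By Hoeffding's inequality, $|\Gamma|\le(\alpha+\xi)k$ except with probability $Q^{-2}$. In that case the first term in (13) is at most $2^{-k}$, because $Q^\xi=e$. The rest tends to zero because $k/n\to0$. Convexity of the total variation distance gives $\mathbb E_{\rm code}\mathrm{TV}(P_0,P_1)\to0$ as $Q\to\infty$.

*Choice of the code.* Averaged over the code, the $k$ active values are independent and uniform on $(0,1)$, with variance $1/12$. Hence $\|\mathbf x^1-\mathbf x^0\|_2^2\ge k/16$ with probability tending to one.

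By Markov's inequality, for large $Q$ there is a code with inpainting error at most $\Delta$ for which $\mathrm{TV}(P_0,P_1)+\tau\le1/2$ in Lemma 3, with $b=k/16$. For this code, every estimator has mean squared error at least $1/(256n)\ge c\,\Delta^{\rho/(2+\rho)}$. □

The two examples give the converse of Theorem 2.

**Theorem 3** *Let $0<p<p'<1$ and $\sigma=0$. There is $c>0$ such that, for every sufficiently small $\Delta>0$, there are an integer $m$ and a distribution on $(0,1)^m$ with the following properties.*

1. *Some inpainting method has mean squared error at most $\Delta$ when pixels are missing with probability $p'$.*
2. *Under uniform impulse noise of density $p$, every estimator, even one that knows the distribution, has mean squared error at least $c\,\Delta^\gamma/\log^2(1/\Delta)$.*

*If $1-p'\ge(1-p)/2$, the logarithmic factor can be omitted.*

**Proof.** If $\rho\le1$, which is equivalent to $1-p'\ge(1-p)/2$, then $\gamma=\rho/(2+\rho)$ and Lemma 5 applies. Otherwise $\gamma=1/3$ and Lemma 4 applies. □

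Placing independent copies side by side gives arbitrarily large images with the same two properties.

The gap between $p$ and $p'$ is also necessary for a power law. An inpainting method for density $p'$ can be used at density $p$ by discarding pixels, and $\gamma\to0$ as $p'\downarrow p$. Hence no bound of the form $C\Delta^\theta$, with $\theta>0$, holds for all image distributions when the two densities are equal.

## 4 Conclusions

We have determined, up to logarithmic factors, the worst-case loss in mean squared error caused by not knowing the positions of uniform impulses. The range of densities at which the error can vanish is unchanged, except possibly at its endpoint, and the density $1/2$ plays no special role. Within that range the error can grow from $\Delta$ to about $\Delta^\gamma$, and no further. The optimal exponent is attained by minimizing the $\ell_0$ count of impulses together with a self-consistency penalty.

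We have not optimized the constants or the logarithmic factors, and we do not claim that the term $\sigma^r$ in Theorem 2 is sharp. The examples in Section 3 are artificial, so the loss on natural images may be much smaller. By Proposition 1, a fast algorithm with the same guarantee has to use the structure of the inpainting method. Finding one for learned dictionaries remains open.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

[2] J. Delon and A. Desolneux. A patch-based approach for removing impulse or mixed Gaussian-impulse noise. *SIAM Journal on Imaging Sciences*, 6(2):1140–1174, 2013.

[3] M. Filipović and A. Jukić. Restoration of images corrupted by impulse and mixed Gaussian-impulse noise by iterative mixed soft-hard thresholding. Preprint, 2014.

[4] M. A. Fischler and R. C. Bolles. Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography. *Communications of the ACM*, 24(6):381–395, 1981.

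[5] J. Hązła. Optimal list decoding from noisy entropy inequality. arXiv:2212.01443, 2022.

[6] J. Hązła, A. Samorodnitsky, and O. Sberlo. On codes decoding a constant fraction of errors on the BSC. In *Symposium on Theory of Computing (STOC)*, pages 1479–1488, 2021.

[7] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. arXiv:2111.04746, 2021.

[8] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

[9] D. Kougang-Yombi and J. Hązła. Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance. arXiv:2604.02994, 2026.

[10] S. Laine, T. Karras, J. Lehtinen, and T. Aila. High-quality self-supervised deep image denoising. arXiv:1901.10277, 2019.

[11] X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. arXiv:1104.1041, 2011.

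[12] N. H. Nguyen and T. D. Tran. Exact recoverability from dense corrupted observations via $L_1$ minimization. arXiv:1102.1227, 2011.

[13] A. Rudra and S. Uurtamo. Two theorems in list decoding. arXiv:1001.1781, 2010.

[14] C. Studer, P. Kuppinger, G. Pope, and H. Bölcskei. Recovery of sparsely corrupted signals. arXiv:1102.1621, 2011.

[15] A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54(8):1355–1387, 1975.

[16] M. Yan. Restoration of images corrupted by impulse noise and mixed Gaussian impulse noise using blind inpainting. *SIAM Journal on Imaging Sciences*, 6(3):1227–1245, 2013.

[17] G. Yuan and B. Ghanem. L0TV: a sparse optimization method for impulse noise image restoration. arXiv:1802.09879, 2018.

[18] A sharp Bhattacharyya entropy inequality for binary linear codes. arXiv:2612.21208, 2026.
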